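# Sharp Bias Bounds for Black-Box Regression with Negative Controls

Claude

*Autonomous unpublished manuscript*

**Abstract.** Negative-control causal survival forests (NC-CSF) are justified through bridge functions but implemented with ordinary regressions. We determine how much confounding bias regressions can remove. We consider all procedures that see a sample and make $k$ adaptive rounds of calls to a regression method known only to be accurate in $L^2$. Assume bounded outcomes, overlap, complete proxies, and bounded outcome, propensity and inverse-propensity bridges. If the nonzero canonical correlations between the proxies are at least $\kappa\in[0,1)$ in each arm, the smallest worst-case error for the average treatment effect has order
$$\Big(\kappa+\frac1k\Big)\Big(\frac{1-\kappa}{1+\kappa}\Big)^{k+1},$$
uniformly in $k$ and $\kappa$. The lower bound holds for every sample size, every number of regressions per round and every positive regression error. It also covers the weighted estimand of NC-CSF. With exact regressions, the NC-CSF estimator on a fixed subgroup attains the optimal one-round order $(1-\kappa)^2$ for its own weighted target. At $\kappa=0$ the order is $1/k$, even for a constant effect, so root-$n$ accuracy needs order $\sqrt n$ rounds.

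## 1 Introduction

Without hidden confounding, treatment effects can be estimated from one batch of regressions. One fits the outcome and the treatment with any accurate learner and averages an orthogonal score [1]. Causal survival forests extend this approach to censored event times [2].

With a hidden confounder, negative controls identify effects through bridge functions, which solve integral equations [3, 4]. The equations can be solved by two-stage regression in parametric models [5], by minimax learning over specified function classes [6, 7], or by iterating regressions [8]. Gao et al. [9] state their theory for NC-CSF in terms of bridges, but their Algorithms 2 and 3 regress the treatment on one proxy and the outcome on the other. This raises two questions. How much bias does that shortcut remove? How much could be removed by any method that needs only accurate regressions?

Existing lower bounds do not answer them. Structure-agnostic bounds [10, 11, 12] treat targets whose nuisance functions are themselves regressions or densities. Impossibility results for integral equations [13, 14] rely on arbitrarily poor conditioning, whereas our bound is positive for well-conditioned equations too. The closest ideas come from the complexity of linear equations and optimization, where Chebyshev iteration is optimal and chains give hard instances [15, 16, 17]. We borrow both ideas, together with moment methods for bilinear forms [18], statistical-query arguments [19] and locality arguments [20]. Those results do not apply directly. A regression may use any nonlinear response and both proxies at once, and our operator must come from a valid causal model with bounded outcomes.

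Under the assumptions of Section 2, we contribute the following.

1. *Lower bound.* We construct causal models with effects of opposite sign that no $k$-round procedure can distinguish. The confounder takes only $2(k+1)$ values.
2. *Method.* An estimator with at most three regressions per round matches the lower bound up to constants, for all $k$ and $\kappa$, as its sampling and regression errors vanish.
3. *Consequences for NC-CSF.* The regressions in [9] leave bias $O((1-\kappa)^2)$, which is optimal for one round. Using both proxies as ordinary covariates can leave bias of order $1-\kappa$.
4. *Constant effects.* With only the two kinds of bridges used in [9], and a propensity bridge in $[0,1]$, the optimal error for a constant effect has order $1/k$.

**Organization.** Section 2 sets up the models. Section 3 defines regression procedures, gives the estimator and states the results. Section 4 describes the hard instances, and Section 5 discusses limitations. The proofs are in the appendix.

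## 2 Background

### 2.1 Problem Formulation

Each unit has a binary treatment $A$, an unobserved confounder $U$, a negative-control outcome $W$ and a negative-control treatment $Z$. The proxies $W$ and $Z$ take values in Euclidean spaces. The potential outcomes $G(a)$ lie in $[0,1]$. For an event time $T(a)$ and a horizon $t_0$, examples are $1\{T(a)>t_0\}$ and $\min\{T(a),t_0\}/t_0$.

We observe $O=(W,Z,A,G)$ with $G=G(A)$. Censoring is treated in Remark 3.8. Covariates $X$ are included by replacing $U,W,Z$ with $(X,U),(X,W),(X,Z)$, and a fixed covariate subgroup is handled by conditioning on it.

Write $\mu_a(U)=E[G(a)\mid U]$, $\tau(U)=\mu_1(U)-\mu_0(U)$ and $\tau=E[\tau(U)]$. For a function $q$ of $Z$ with values in $[0,1]$, define
$$\tau^w(q)=\frac{E[(A-q)^2\tau(U)]}{E[(A-q)^2]}.$$
The estimand of [9] is $\tau^w(q)$ with $q$ a propensity bridge.

### 2.2 Bridge Functions and Proxy Strength Preliminaries

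Fix $\eta\in(0,1/4]$ and $B\ge5$. Write $1_a=1\{A=a\}$, and let $E_a$ denote expectation given $A=a$. In arm $a$ we use the inner product $\langle\varphi,\varphi'\rangle=E[1_a\varphi\varphi']$ and the operator $\mathcal T_a\varphi=E_a[\varphi(W)\mid Z]$.

- **(A1) Negative controls and overlap.** For each $a$, $(A,Z)\perp(G(a),W)\mid U$. Also $\eta\le P(A=1\mid U,Z)\le1-\eta$.
- **(A2) Bridges.** There are $|f_a|\le B$ and $0\le q\le1$ with $E[f_a(W)\mid U]=\mu_a(U)$ and $E[q(Z)\mid U]=P(A=1\mid U)$.
- **(A3) Completeness.** For each $a$ and each square-integrable $g$, either of $E_a[g(U)\mid W]=0$ and $E_a[g(U)\mid Z]=0$ implies $g=0$.
- **(A4) Inverse-propensity bridges and stability.** There are $|r_a|\le B$ with $E[1_ar_a(Z)\mid U]=1$. Also $\|\mathcal T_a\varphi\|\ge\kappa\|\varphi\|$ for every $\varphi\perp\ker\mathcal T_a$.

Let $\mathcal M_\kappa$ consist of the laws satisfying (A1)–(A4). Let $\mathcal M_{\rm const}$ consist of the laws satisfying (A1)–(A3) with $\tau(U)$ constant.

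Conditions (A1)–(A3) are those of [9], with explicit bounds and stronger overlap. The inequality in (A4) is the stability inequality of [9, Appendix B], adapted to non-unique bridges. It says that the nonzero canonical correlations of $W$ and $Z$ are at least $\kappa$, and it is vacuous at $\kappa=0$. Throughout,
$$\lambda=\frac{1-\kappa}{1+\kappa}.$$

### 2.3 NC-CSF Preliminaries

If the regressions in the implementation of NC-CSF are exact, they return
$$\tilde q(Z)=E[A\mid Z],\qquad \tilde f_a(W)=E_a[G\mid W].$$
On a fixed subgroup, the constant minimizing the population NC-CSF loss is then
$$\tau^{\rm NC}=\frac{E[(A-\tilde q)\{G-\tilde q\tilde f_1-(1-\tilde q)\tilde f_0\}]}{E[(A-\tilde q)^2]}.$$
In general $\tilde q$ and $\tilde f_a$ do not satisfy (A2).

## 3 Method

### 3.1 Regression Procedures

**Definition 3.1.** A *query* is a pair $(\phi,S)$, where $\phi(O)$ is measurable with $|\phi|\le1$ and $S$ is any subset of $\{W,Z,A,G\}$. An *$\varepsilon$-oracle* for $P$ assigns to each query and round number a function $\hat\phi(O_S)$ with
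$$\|\hat\phi-E[\phi\mid O_S]\|_{L^2(P)}\le\varepsilon.$$
A *$k$-round procedure* with budget $(n,J,\varepsilon)$ sees $n$ independent copies of $O$ and sends at most $J$ queries to an $\varepsilon$-oracle in each of $k$ rounds. Its queries and its output may be arbitrary measurable functions of the sample, the answers from completed rounds and auxiliary randomness.

The oracle represents a learner trained on separate data. Each answer is a whole function, which the procedure may evaluate anywhere. Define
$$\mathcal R_k(\mathcal M)=\inf_{n,\,J,\,\varepsilon>0}\ \inf_{\hat\tau}\ \sup_{P\in\mathcal M}\ \sup_{\text{oracle}}E|\hat\tau-\tau|.$$
This is the error that remains however large the budget is. Under overlap and no hidden confounding, it is zero already for $k=1$ [1].

### 3.2 Oracle Estimator

We first describe the estimator with exact regressions and expectations. It uses a Chebyshev-type polynomial.

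**Lemma 3.2.** For every $D\ge0$ there is a polynomial $Q_D$ of degree at most $D$ with $Q_D(0)=1$ and
$$\sup_{\kappa\le\sigma\le1}\sigma|Q_D(\sigma^2)|\le4\Big(4\kappa+\frac1{D+1}\Big)\lambda^D.$$

Fix an arm $a$. Round 1 regresses $G$ on $(W,A)$, $A$ on $Z$, and $A$ on $W$. It yields
$$\tilde r_a=\frac1{P(A=a\mid Z)},\qquad u_1=\frac1{P(A=a\mid W)}-\tilde r_a,\qquad v_1=G-\tilde f_a.$$
In an even round $\ell$, set $u_\ell=E_a[u_{\ell-1}\mid W]$ and $v_\ell=E_a[v_{\ell-1}\mid Z]$. In an odd round $\ell\ge3$, exchange the roles of $W$ and $Z$. Including $A$ as a regressor handles both arms with two queries.

Write $Q_{k-1}(x)=1+\sum_{\ell=1}^{k-1}\alpha_\ell x^\ell$ and set
$$\psi_a=E[\tilde f_a+1_a\tilde r_av_1]-\sum_{\ell=1}^{k-1}\alpha_\ell E[1_au_{\ell+1}v_{\ell+1}],\qquad \tau^{(k)}=\psi_1-\psi_0.\tag{1}$$
The first term is the doubly robust formula of [4], with regressions in place of bridges.

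### 3.3 Empirical Estimator

The variables in (1) are bounded by $1/\eta$, and both propensities lie in $[\eta,1-\eta]$. Rescale each query, clip each answer to its known range, and replace the expectations in (1) by sample means. Call the result $\hat\tau^{(k)}$.

Conditional expectation is an $L^2$ contraction, so by induction the errors in $u_\ell$ and $v_\ell$ are at most $C_\eta\ell\varepsilon$. The answers are independent of the sample. Hence
$$E|\hat\tau^{(k)}-\tau^{(k)}|\le C_{k,\kappa,\eta}(\varepsilon+n^{-1/2}).\tag{2}$$

### 3.4 Theories

**Theorem 3.3 (Optimal error after $k$ rounds).** There are an absolute constant $c>0$ and a constant $C=C(\eta,B)$ such that, for all $k\ge1$ and $\kappa\in[0,1)$,
$$c\Big(\kappa+\frac1k\Big)\lambda^{k+1}\le\mathcal R_k(\mathcal M_\kappa)\le C\Big(\kappa+\frac1k\Big)\lambda^{k+1}.$$
The lower bound also holds with $\tau$ replaced by $\tau^w(q)$, for any law-dependent choice of a $[0,1]$-valued function $q$ of $Z$.

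**Proposition 3.4 (Bias of NC-CSF).** For every law in $\mathcal M_\kappa$,
$$|\tau^{\rm NC}-\tau^w(\tilde q)|\le16\eta^{-4}(1-\kappa^2)^2.$$

By Theorem 3.3, no one-round procedure improves on this order for the target $\tau^w(\tilde q)$. The next example shows the gain from separating the proxies. First-order bias from adjusting for mismeasured covariates is a known phenomenon [21].

**Example 3.5 (Ordinary adjustment).** Let $U$ be a fair sign. Given $U$, generate four independent variables. Each of $W$ and $Z$ equals $-U$ with probability $p=(1-\kappa)/8$ and $U$ otherwise. Each of $A$ and $G(0)=G(1)$ is Bernoulli$(1/2+U/4)$.

Since $E[W\mid U]=E[Z\mid U]=(1-2p)U$, affine bridges satisfy the bounds in (A2) and (A4). In each arm the proxies have correlation at least $1-16p/3\ge\kappa$. The law therefore lies in $\mathcal M_\kappa$, and its effect is zero. On $\{W\ne Z\}$ the posterior of $U$ is fair, so residual regression with both proxies as covariates gives
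$$\frac{E[\operatorname{Cov}(A,G\mid W,Z)]}{E[\operatorname{Var}(A\mid W,Z)]}\ge\frac{2p(1-p)/16}{1/4}\ge\frac{1-\kappa}{20}.$$

**Theorem 3.6 (Constant effects).** For all $k\ge1$,
$$\frac1{16(k+1)}\le\mathcal R_k(\mathcal M_{\rm const})\le\frac{40B}{k\sqrt\eta}.$$
Over the laws in $\mathcal M_{\rm const}$ with $|\tau|=1/\{16(k+1)\}$, every $k$-round procedure has worst-case probability at least $1/2$ of reporting the wrong sign.

**Remark 3.7 (Rounds needed for root-$n$ accuracy).** In $\mathcal M_0$ and in $\mathcal M_{\rm const}$, the least $k$ with $\mathcal R_k\le n^{-1/2}$ has order $\sqrt n$. In $\mathcal M_\kappa$ with fixed $\kappa\in(0,1)$, it is
$$\frac{\log n}{2\log(1/\lambda)}+O(1).$$
The root-$n$ statement in [9] assumes accurate bridges. No procedure with a fixed number of rounds can replace that assumption by accurate regressions uniformly over these models.

**Remark 3.8 (Censoring).** Suppose censoring is independent of the event time given $(W,Z,A)$, as in [9], with a known survival function bounded away from zero up to $t_0$. The inverse-censoring-weighted outcome is then bounded and has the same conditional mean as $G$. The population estimators depend on $G$ only through this mean, so the upper bounds are unchanged.

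The lower bounds use uncensored binary outcomes, realized by $T(a)\in\{t_0/2,2t_0\}$. For the scaled restricted mean survival time the outcome becomes $(1+G)/2$, which halves the effect sizes.

## 4 Data-Generating Mechanisms for the Lower Bounds

The confounder lives on two chains, indexed by a sign $\xi$. The treatment reveals $\xi$ at one end of each chain, and the outcome reveals $\theta\xi$ at the other. The sign of the effect is determined by $\theta\in\{\pm1\}$. A procedure must therefore connect the two ends, and a round of regressions advances only one step from each.

### 4.1 Common Structure

Let $N=k+1$ and $s=2a-1$. Both $U=(\xi,j)$ and a variable $\bar Z$ take values in $\{\pm1\}\times\{1,\dots,N\}$. The law of $(U,\bar Z,A)$ is proportional to weights $\pi(u,z,a)$ that do not depend on $\theta$. Unlisted weights are zero.

Given $U=(\xi,j)$, generate $\bar W$ and $G(a)$ independently of $(\bar Z,A)$:

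- With probability $1-\nu_j$, set $\bar W=U$ and let $G(a)$ be a fair coin.
- With probability $\nu_j$, set $\bar W=*$ and let $G(a)$ be Bernoulli$(1/2+\gamma_a(U)/\nu_j)$.

Here $0<\nu_j\le1/2$ and $|\gamma_a(\xi,j)|\le\nu_j/2$, and so $\mu_a=1/2+\gamma_a$. Both mechanisms below satisfy, for a constant $C_0$,
$$\sum_u\pi(u,(\xi,i),a)\,\gamma_a(u)=C_0\,\theta\xi\,1\{i=1\}.\tag{3}$$

We call $\bar W$ and $\bar Z$ *types*, and we hide them behind uninformative labels. For large $M$, draw $\omega_1,\dots,\omega_M$ from the law of $\bar W$ and $\zeta_1,\dots,\zeta_M$ from the law of $\bar Z$, all independently. The observed $W$ is uniform on $\{i:\omega_i=\bar W\}$, and independently $Z$ is uniform on $\{l:\zeta_l=\bar Z\}$. Call the resulting law $P_{\theta,\omega,\zeta}$. If some type has no label, an event whose probability tends to zero, use any fixed tables containing all types.

### 4.2 Mechanism I: Stable Proxies

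Let $0<\kappa<1$. Put $b_j=\{1+\kappa\min(j,N-j)\}^{-2}$ for $0\le j\le N$. For $1\le j\le N$, put
$$\nu_j=\frac\lambda8(1-\kappa)^{j-1},\qquad \lambda_j=\lambda-4\kappa\nu_j,\qquad d_j=\frac{b_{j-1}+b_j}{2\lambda_j}.$$
The weights are
$$\pi((\xi,j),(\xi,j),a)=d_j,\qquad \pi((\xi,j),(\xi,j+1),a)=b_j\qquad(j<N),$$
$$\pi((\xi,N),(\xi,N),a)=(2+s\xi)d_N.$$
Let $g_1=\lambda/16$ and $g_j=-b_{j-1}g_{j-1}/d_j$. Set
$$\gamma_a(\xi,j)=\theta\xi g_j\quad(j<N),\qquad \gamma_a(\xi,N)=\frac{\theta\xi g_N}{2+s\xi}.$$

### 4.3 Mechanism II: A Constant Effect

Let $\nu_j=1/2$ and $(\chi_1,\dots,\chi_N)=(1,2,\dots,2)/(2N-1)$. Give weight 1 to $((\xi,j),(\xi,j),a)$ for $j\le N$, and to $((\xi,j),(\xi,j+1),a)$ for $j<N$. Then add weight $\chi_i(2+s\xi)/4$ to $((\xi,N),(\xi',i),a)$ for every $(\xi',i)$. Set
$$\gamma_a(\xi,j)=\theta\Big\{\frac{s}{32N}-\frac{\xi(-1)^{N-j}}8\Big\}.$$
The effect is $\theta/(16N)$ in every latent state.

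## 5 Discussion

Under the stated assumptions, the number of sequential regression rounds limits how much confounding bias can be removed. More data, more parallel regressions and better regressions do not lift this limit. NC-CSF is order-optimal at one round, and (1) attains the optimal order for the average effect at every depth.

The results have four limitations. First, they are worst-case statements, and the hard laws depend on $k$ and the budget. They do not exclude methods that exploit smoothness or a correctly specified bridge class [5, 6, 7]. Second, the hard laws use a direct effect of $W$ on the outcome, and Mechanism II also uses one of $Z$ on the treatment. Both are allowed in [9]. Third, $\kappa>0$ is a strong condition. It holds for a finite confounder with complete proxies, but fails for the continuous Gaussian design simulated in [9]. Fourth, the upper bounds concern fixed-subgroup averages. We do not analyze forest splitting, and we claim no matching upper bound for $\tau^w(q)$ with a bridge $q$ under heterogeneous effects.

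The constant in (2) is not optimized, and the best joint dependence on $k$ and $\varepsilon$ remains open. So does the optimal rate when the proxies have no direct effects.

## A Proofs

### A.1 Proof of Lemma 3.2

Let $p=(1+\kappa)/2$. For complex $t\ne0$, put
$$x(t)=p^2(1-\lambda t)(1-\lambda/t),\qquad F(t)=\sum_{l=0}^D\lambda^{D-l}(t^l+t^{-l}).$$
The function $F$ is a polynomial of degree $D$ in $t+1/t$, and hence in $x(t)$. Define $Q_D(x(t))=F(t)/F(\lambda)$. Since $x(\lambda)=0$, we have $Q_D(0)=1$.

On the unit circle, $\sigma=\sqrt{x(t)}=p|t-\lambda|$ ranges over $[\kappa,1]$. Summing the geometric series gives
$$\sigma|F(t)|\le2p\,|t^{D+1}-\lambda^{D+1}|\le4.$$
Also $F(\lambda)\ge\lambda^{-D}\Sigma$, where $\Sigma=\sum_{i=0}^D\lambda^{2i}$. Finally,
$$\frac1\Sigma=1-\lambda^2+\frac{\lambda^{2D+2}}\Sigma\le4\kappa+\frac1{D+1}.\qquad\blacksquare$$

### A.2 Regression Residuals Given the Confounder

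**Lemma A.1.** Consider a law in $\mathcal M_\kappa$, and let $\delta=1-\kappa^2$. If $H$ is bounded and either $E[H\mid Z]=0$ or $E[H\mid W,A]=0$, then
$$|E[H\mid U]|\le2\delta\|H\|_\infty/\eta\quad\text{a.s.}$$

*Proof.* In arm $a$, let $S_W$ and $S_Z$ map functions of $W$ and $Z$ to their conditional means given $U$. By (A1), $\mathcal T_a=S_Z^*S_W$. By (A3), $S_W^*$ and $S_Z^*$ are injective. Thus $\ker\mathcal T_a=\ker S_W$, and $S_W$ has dense range.

For $\varphi\perp\ker\mathcal T_a$,
$$\|S_Z^*S_W\varphi\|\ge\kappa\|\varphi\|\ge\kappa\|S_W\varphi\|.$$
By density, $\|S_Z^*g\|\ge\kappa\|g\|$ for every $g$. The same holds for $S_W^*$, because $\mathcal T_a\mathcal T_a^*$ and $\mathcal T_a^*\mathcal T_a$ have the same nonzero spectrum.

Let $D$ be an event determined by $U$, and let $V$ be $W$ or $Z$. Pythagoras gives
$$E[1_a\{1_D-P(D\mid V,A=a)\}^2]\le\delta P(D,A=a).$$
For $V=W$, summing over $a$ gives $E[\operatorname{Var}(1_D\mid W,A)]\le\delta P(D)$. For $V=Z$, overlap makes the left side at least $\eta E[\operatorname{Var}(1_D\mid Z)]$.

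Let $\mathcal F$ be the conditioning $\sigma$-field in the hypothesis. In both cases,
$$|E[H1_D]|=|E[H\{1_D-P(D\mid\mathcal F)\}]|\le2\|H\|_\infty E[\operatorname{Var}(1_D\mid\mathcal F)]\le\frac{2\delta}\eta\|H\|_\infty P(D).$$
Since $D$ is arbitrary, the claim follows. ∎

### A.3 Proof of Proposition 3.4

Let $\beta_a(U)=\mu_a(U)-E[\tilde f_a\mid U]$. The variable $H=1_a(G-\tilde f_a)$ satisfies $E[H\mid W,A]=0$ and $E[H\mid U]=P(A=a\mid U)\beta_a(U)$. Lemma A.1 gives
$$|\beta_a|\le2\delta/\eta^2.\tag{4}$$
By (A1),
$$E[G-\tilde q\tilde f_1-(1-\tilde q)\tilde f_0\mid U,Z,A]=(A-\tilde q)\tau(U)+\tilde q\beta_1+(1-\tilde q)\beta_0.$$
Therefore
$$\tau^{\rm NC}-\tau^w(\tilde q)=\frac{E[(A-\tilde q)\tilde q\,\beta_1]+E[(A-\tilde q)(1-\tilde q)\beta_0]}{E[(A-\tilde q)^2]}.$$
Both $(A-\tilde q)\tilde q$ and $(A-\tilde q)(1-\tilde q)$ have mean zero given $Z$. By Lemma A.1, their means given $U$ are at most $2\delta/\eta$ in absolute value. The numerator is thus at most $8\delta^2/\eta^3$ in absolute value, and the denominator is at least $\eta/2$. ∎

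### A.4 Proofs of the Upper Bounds

**Theorem 3.3.** Fix $a$, and write $\mathcal T=\mathcal T_a$, $\bar f=f_a-\tilde f_a$ and $\bar r=r_a-\tilde r_a$. The bridge equations and (A1) give
$$E[G(a)]=E[f_a],\qquad E_a[G-f_a\mid Z]=0,\qquad E[1_ar_a\mid W]=1.$$
Consequently
$$E[G(a)]-E[\tilde f_a+1_a\tilde r_av_1]=\langle\bar r,\mathcal T\bar f\rangle,\qquad u_2=\mathcal T^*\bar r,\qquad v_2=\mathcal T\bar f.$$
Each later round applies $\mathcal T$ or $\mathcal T^*$ once to each sequence. The variables $u_{\ell+1}$ and $v_{\ell+1}$ are functions of different proxies, so averaging their product applies the operator once more:
$$E[1_au_{\ell+1}v_{\ell+1}]=\langle\bar r,(\mathcal T\mathcal T^*)^\ell\mathcal T\bar f\rangle.$$
Hence $E[G(a)]-\psi_a=\langle\bar r,Q_{k-1}(\mathcal T\mathcal T^*)\mathcal T\bar f\rangle$.

Let $\Pi$ and $\Pi'$ be the projections onto $(\ker\mathcal T)^\perp$ and $(\ker\mathcal T^*)^\perp$. The spectrum of $\mathcal T^*\mathcal T$ lies in $\{0\}\cup[\kappa^2,1]$. Lemma 3.2 therefore gives
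$$|E[G(a)]-\psi_a|\le4(4\kappa+1/k)\lambda^{k-1}\,\|\Pi'\bar r\|\,\|\Pi\bar f\|.$$

We show that both norms are at most $C(\eta,B)\lambda$. If $\kappa\le1/2$, they are at most $B+1/\eta$, and $\lambda\ge1/3$.

Suppose $\kappa>1/2$. By (4), $\|\mathcal T\bar f\|=\|E_a[\beta_a\mid Z]\|\le2\delta/\eta^2$. Next, $H=1-1_a\tilde r_a$ satisfies $E[H\mid Z]=0$, $|H|\le1/\eta$ and $E[H\mid U]=P(A=a\mid U)E_a[\bar r\mid U]$. Lemma A.1 gives $\|\mathcal T^*\bar r\|\le2\delta/\eta^3$. By stability, the two projected norms are at most these bounds divided by $\kappa$. Since $\delta\le4\lambda$, the claim follows.

Thus $|\tau^{(k)}-\tau|\le C(\kappa+1/k)\lambda^{k+1}$. Now let $n\to\infty$ and $\varepsilon\to0$ in (2). ∎

**Theorem 3.6.** Use the inner product of $L^2(P)$, and let $K\varphi=E[\varphi(W)\mid Z,A]$. Since the effect is constant, $E[G\mid Z,A]=\tau A+Kf_0$.

Take $Q=Q_D$ from Lemma 3.2 with $\kappa=0$ and $D=\lfloor k/4\rfloor$. Set $L=Q(KK^*)$ and $V=L^2A$. Computing $V$ takes $4D\le k$ alternating regressions. Then
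$$\Big|\frac{E[VG]}{E[VA]}-\tau\Big|=\frac{|\langle LA,LKf_0\rangle|}{\|LA\|^2}\le\frac{4B}{(D+1)\|LA\|}\le\frac{16B}{k\|LA\|}.$$

The propensity bridge satisfies $K^*(A-q)=0$, so $L(A-q)=A-q$. Using $E[A-q]=0$ and $0\le q\le1$,
$$\langle LA,A-q\rangle=E[A(1-q)]=\tfrac12E|A-q|\ge\tfrac12\|A-q\|^2.$$
Thus $\|LA\|\ge\frac12\|A-q\|\ge\frac12\sqrt{\eta(1-\eta)}$, and the bias is at most $40B/(k\sqrt\eta)$.

The argument for (2) applies to the numerator and to the denominator, which is bounded away from zero. Clipping the sample ratio to $[-1,1]$ and letting $n\to\infty$ and $\varepsilon\to0$ completes the proof. ∎

### A.5 Verification of the Two Mechanisms

It suffices to verify the assumptions for types. Each type is a function of its label, and the label is independent noise given the type. Labeling therefore preserves (A1)–(A3), the bridges and the nonzero singular values.

In both mechanisms (A1) holds with $\eta=1/4$. An outcome bridge with values in $[0,1]$ is
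$$f_a(*)=\tfrac12,\qquad f_a(\xi,j)=\tfrac12+\frac{\gamma_a(\xi,j)}{1-\nu_j}.$$
The proxy $\bar W$ is complete because $\bar W=u$ implies $U=u$.

**Mechanism I: bounds and bridges.** We have $\lambda/2\le\lambda_j\le\lambda$. Consecutive values of $\sqrt{b_j}$ differ by a factor of at most $1+\kappa$. The inequality $2b/(b+b')\le\sqrt{b/b'}$ then gives
$$\max(b_{j-1},b_j)/d_j\le\lambda(1+\kappa)=1-\kappa.$$
Hence $|g_j|\le\nu_j/2$, as required. The recursion for $g_j$ gives (3).

Let $p_N=1$ and $p_j=-b_jp_{j+1}/d_j$, so that $|p_j|\le1$. Since $A\perp\bar Z\mid U$, substitution shows that
$$q(\xi,j)=\tfrac12+\tfrac14\xi p_j,\qquad r_a(\xi,j)=2+\tfrac13(2-4s\xi)p_j$$
are bridges. They take values in $[1/4,3/4]$ and $[0,4]$ respectively.

**Mechanism I: stability.** Fix an arm and a function $h$ on $\{\pm1\}\times\{1,\dots,N\}$. Write $\bar b_j=(b_{j-1}+b_j)/2$, and let $d'_{\xi j}\ge d_j$ be the weight of $U=\bar Z=(\xi,j)$ in this arm. With $\kappa_j=(1-\lambda_j)/(1+\lambda_j)$,
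$$\kappa_j\ge\kappa+\frac{\lambda-\lambda_j}2=\kappa(1+2\nu_j)\ge\frac\kappa{1-\nu_j}.$$

Put $\tilde h(*)=0$ and $\tilde h(\xi,j)=h(\xi,j)/(1-\nu_j)$. Omit the common normalizing constant of the weights. Using $xy\ge-(x^2+y^2)/2$ and $\bar b_j/d'_{\xi j}\le\lambda_j$,
$$\langle\tilde h(\bar W),h(\bar Z)\rangle=\langle h(U),h(\bar Z)\rangle\ge\sum_{\xi,j}(d'_{\xi j}-\bar b_j)h(\xi,j)^2\ge\kappa\sum_{\xi,j}\frac{d'_{\xi j}+\bar b_j}{1-\nu_j}h(\xi,j)^2.$$
The weights of $U=(\xi,j)$ and of $\bar Z=(\xi,j)$ sum to at most $2(d'_{\xi j}+\bar b_j)$. The last expression is therefore at least
$$\tfrac\kappa2\big(\|\tilde h(\bar W)\|^2+\|h(\bar Z)\|^2\big)\ge\kappa\|\tilde h(\bar W)\|\,\|h(\bar Z)\|.$$
So $\|\mathcal T_a^*h\|\ge\kappa\|h\|$ for all $h$, which gives stability. It also shows that the square matrix $\pi(\cdot,\cdot,a)$ is invertible, so $\bar Z$ is complete. Mechanism I lies in $\mathcal M_\kappa$.

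**Mechanism I: size of the effect.** We have $\tau(\xi,j)=0$ for $j<N$ and $\tau(\xi,N)=-2\theta g_N/3$. Moreover,
$$|g_N|=g_1\sqrt{\frac{b_1}{b_N}}\ \prod_{j=2}^N\lambda_j\ \prod_{j=2}^N\frac{2\sqrt{b_{j-1}b_j}}{b_{j-1}+b_j}.$$
The square root is at least $1/2$. The first product is at least $\lambda^k/2$, because $\sum_{j\ge1}\frac\kappa2(1-\kappa)^{j-1}=\frac12$.

For the second product, put $x=b_{j-1}^{-1/2}$ and $y=b_j^{-1/2}$, so that $|x-y|\le\kappa$. The $j$th factor is
$$\Big\{1+\frac{(x-y)^2}{2xy}\Big\}^{-1}\ge\exp\Big(-\frac\kappa2\Big|\frac1x-\frac1y\Big|\Big).$$
The sequence $\sqrt{b_j}$ has total variation at most 2, so the product is at least $e^{-1}$. Thus $|g_N|\ge\lambda^{k+1}/(64e)$.

The probability that $j=N$ is $2d_N/m$, where $m=\sum_{j<N}(d_j+b_j)+2d_N$. We have $d_N\ge1/(2\lambda)$ and
$$m\le\frac5\lambda\sum_{j=0}^Nb_j\le\frac5\lambda\min\Big(3k,\frac4\kappa\Big)\le\frac{40}{\lambda(\kappa+1/k)}.$$
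Hence $\tau$ changes sign with $\theta$, and
$$|\tau|\ge\frac{(\kappa+1/k)\lambda^{k+1}}{3840e}.\tag{5}$$

**Mechanism II.** Clearly $|\gamma_a|\le1/4$. The total weight at $((\xi,i),a)$ is $2N\chi_i$, so the first term of $\gamma_a$ contributes $\theta s\chi_i/16$ to (3). The second term contributes $-\theta s\chi_i/16$ through the added weights. Through the unit weights it cancels unless $i=1$. This proves (3).

The propensity given $U$ is $1/2$ for $j<N$ and $1/2+\xi/8$ for $j=N$. A bridge for it is $q(\xi,j)=1/2+\xi(-1)^{N-j}/4$.

For completeness, suppose $\sum_u\pi(u,z,a)g(u)=0$ for all $z$. Put $g(\xi,0)=0$ and $\Gamma=\sum_\xi(2+s\xi)g(\xi,N)/4$. Then $g(\xi,i)+g(\xi,i-1)=-\chi_i\Gamma$, so $g\equiv-\Gamma/(2N-1)$ by induction. Since $\Gamma$ is an average of values of $g$, it follows that $\Gamma=0$ and $g=0$. Mechanism II lies in $\mathcal M_{\rm const}$.

### A.6 Indistinguishability

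**Lemma A.2.** Fix either mechanism and any $k$-round procedure with budget $(n,J,\varepsilon)$. There are $\varepsilon$-oracles for the laws $P_{\theta,\omega,\zeta}$ with the following property. With the tables $(\omega,\zeta)$ random, the total variation distance between the laws of the output under $\theta=1$ and $\theta=-1$ tends to zero as $M\to\infty$.

*Proof.* Write $\bar O=(\bar W,\bar Z,A,G)$. The construction and (3) give three facts about its law.

- **(P1)** Cells with $\bar W\ne*$ do not involve $\theta$. If $\bar W=(\xi,j)$ with $j<N$, then $\bar Z\in\{(\xi,j),(\xi,j+1)\}$. On these cells $A$ and $G$ are independent fair coins, and the probabilities do not depend on $\xi$.
- **(P2)** For $i<N$, cells with $\bar W=(\xi,N)$ and $\bar Z=(\xi',i)$ have probabilities that do not depend on $\xi'$.
- **(P3)** Cells with $\bar W=*$ and $\bar Z=(\xi,j)$ depend on $(\theta,\xi)$ only through $\theta\xi$ if $j=1$, only through $\xi$ if $j=N$, and not at all otherwise.

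*Step 1: the information available after each round.* Place the $Z$-type $(\xi,j)$ at position $2j-1$ and the $W$-type $(\xi,j)$ at position $2j$. For $0\le\ell\le k$, define the *level-$\ell$ color* $c_\ell$ of a type to record:

- its position;
- the sign $\theta\xi$, if the position is at most $\ell$;
- the sign $\xi$, if the position is at least $2N-\ell$.

The type $*$ has its own color. Extend $c_\ell$ to $\bar O$ by leaving $A$ and $G$ unchanged. Each $c_{\ell-1}$ is a function of $c_\ell$, and this function does not involve $\theta$. We claim:

(i) For $1\le\ell\le k$ and every $S$, the law of $c_{\ell-1}(\bar O)$ given $\bar O_S$ depends almost surely only on $c_\ell(\bar O_S)$.

(ii) The law of $c_k(\bar O)$ does not depend on $\theta$.

Claim (i) is trivial if $S$ contains neither proxy. If $S$ contains both, (P1)–(P3) show that the law of $(A,G)$ given the pair of types depends only on their level-1 colors.

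Suppose $S$ contains exactly one proxy. Two distinct types share a level-$\ell$ color only if they have the same position, strictly between $\ell$ and $2N-\ell$. This excludes positions $1$, $2N-1$ and $2N$. The adjacent positions carry no sign at level $\ell-1$. By (P1)–(P3), the two types have the same joint probabilities with $A$, $G$ and the level-$(\ell-1)$ color of the other proxy. This proves (i).

For (ii), recall that $2N=2k+2$, so position $k+1$ carries no sign at level $k$. A cell with $\bar W=(\xi,j)$ and $j<N$ joins adjacent positions. It therefore shows at most one of $\theta\xi$ and $\xi$, and the sign shown is fair. In a cell with $\bar W=(\xi,N)$, the parameter $\theta$ can enter only through the sign shown by $\bar Z$, which is fair by (P2). For $\bar W=*$, use (P3).

*Step 2: decoupling the sample from the tables.* Define an auxiliary experiment as follows. Draw $\bar O_1,\dots,\bar O_n$ independently. Assign their types to $n$ distinct $W$-labels and $n$ distinct $Z$-labels, chosen uniformly. Give all remaining labels independent types from the marginal laws.

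Let $N_w$ and $N'_z$ count the labels of each type. When the sampled labels are distinct and every type occurs, the likelihood ratio of the auxiliary experiment to the actual one, for the tables and sample jointly, is
$$\prod_{t=1}^n\frac{N_{\bar W_t}N'_{\bar Z_t}}{(M-t+1)^2\,p_W(\bar W_t)\,p_Z(\bar Z_t)},$$
where $p_W$ and $p_Z$ are the marginal laws of the types. In the actual experiment, repeated labels have vanishing probability, and this ratio tends to 1 in probability by the law of large numbers. The two experiments thus have total variation distance $o(1)$. We work in the auxiliary one.

*Step 3: ideal answers.* Let $\mathcal C_\ell$ be the table of level-$\ell$ colors of all labels. For a query $(\phi,S)$ in round $\ell$, define the *ideal answer* at $o_S$ as the mean of $\phi$ under this experiment:

1. Draw $c_{\ell-1}(\bar O)$ from its conditional law given the level-$\ell$ colors of $o_S$.
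2. Fill in each proxy outside $S$, independently, by a uniform label of the drawn color.

Return zero where this is undefined. By (ii), the ideal answer is a function of the query and $\mathcal C_\ell$ that does not involve $\theta$.

The true regression instead draws $\bar O$ given $\bar O_S$ and fills in a uniform label of the drawn *type*. By (i), the two differ almost surely only in whether $\phi$ is averaged over the labels of a type or over the labels of its level-$(\ell-1)$ color. In particular, they agree when $S$ contains both proxies.

Run the procedure with ideal answers. Condition on the sample and its types, on $\mathcal C_{\ell-1}$, and on the auxiliary randomness. The round-$\ell$ queries are then fixed. The types of the unsampled labels are independent, each following the law of a type given its color.

Suppose $S$ contains $W$ but not $Z$. Fix $(a,y)$ and a type $z$ with color $c=c_{\ell-1}(z)$, and let $\rho=P(\bar Z=z\mid c_{\ell-1}(\bar Z)=c)$. For each $W$-label $i$, put
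$$D_i=\frac1M\sum_{l=1}^M\phi(i,l,a,y)\big[1\{\zeta_l=z\}-\rho\,1\{c_{\ell-1}(\zeta_l)=c\}\big].$$
Apart from at most $n$ fixed terms, the summands are independent, centered and bounded by 1. So $D_i$ has conditional second moment at most $(M+n^2)/M^2$.

The proportions of types converge to positive constants. Uniformly in $i$, the difference between the type average and the color average is therefore $O_p(1)|D_i|+o_p(1)$, and $P(W=i)=O_p(1/M)$. There are finitely many $(z,a,y)$, so the $L^2(P)$ error of the ideal answer is $o_p(1)$. The case where $S$ contains $Z$ but not $W$ is symmetric.

If $S$ contains neither proxy, use the corresponding double sum over $(i,l)$, with a product of two type indicators and normalization $M^{-2}$. Its terms with unsampled labels are centered, and two such terms are uncorrelated unless they share a label. Its second moment is therefore $O((n+1)/M)$, and the error is again $o_p(1)$.

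*Step 4: conclusion.* Let the oracle return the ideal answer when that answer is $\varepsilon$-accurate, and the exact regression otherwise. This is always a valid oracle. There are at most $kJ$ queries, so by Steps 2 and 3 the actual run agrees with the ideal run with probability $1-o(1)$.

The ideal output is a fixed function of the sample, $\mathcal C_k$ and the auxiliary randomness. In the auxiliary experiment, their joint law does not depend on $\theta$, by (ii). ∎

### A.7 Proofs of the Lower Bounds

Suppose the target is at least $\Delta$ for one value of $\theta$ and at most $-\Delta$ for the other, whatever the tables. Let $\check\tau$ be the output clipped to $[-\Delta,\Delta]$. The errors in the two cases are at least $\Delta-\check\tau$ and $\Delta+\check\tau$. By Lemma A.2, their expectations sum to at least $2\Delta-o(1)$. Letting $M\to\infty$ shows that the worst-case risk is at least $\Delta$. The same argument bounds the worst-case probability of a sign error below by $1/2$.

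Mechanism II has $\Delta=1/\{16(k+1)\}$, which completes the proof of Theorem 3.6.

Mechanism I and (5) give the lower bound for $\tau$ in Theorem 3.3 when $\kappa>0$. In this mechanism $\tau(U)$ has a single sign. For every $[0,1]$-valued function $q$ of $Z$, overlap gives $E[(A-q)^2\mid U]\ge3/16$, while $E[(A-q)^2]\le1$. Thus $\tau^w(q)$ has the sign of $\tau$ and magnitude at least $3|\tau|/16$, which gives the bound for the weighted targets.

Finally, $\mathcal M_0$ contains every $\mathcal M_\kappa$, so the case $\kappa=0$ follows by letting $\kappa\downarrow0$. ∎
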